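# A Short Analysis of Best Arm Identification with Resource Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Cheung (2024) bound the failure probability of Successive Halving with Resource Rationing (SH-RR), an algorithm that searches for the best arm when every pull consumes resources. We give one short proof that covers both deterministic and stochastic consumption. It applies to the unmodified algorithm and accounts for rounding and unequal sample counts. Their stochastic bound follows with its stated constants whenever each phase receives at least $1+10^{-9}$ units of every resource, and it is false at one unit or less. Their deterministic bound follows as stated for rewards in $[0,1]$ and at least four units per phase. For general sub-Gaussian rewards its constant is too large, and we prove a corrected version. We also shorten the proofs of the accompanying lower bounds.

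## 1 Introduction

In best arm identification, an agent samples several alternatives and then names the one it believes to be best. When the alternatives differ in price, the natural limit on the experiment is its total cost. Li and Cheung (2024) model this as Best Arm Identification with Resource Constraints (BAIwRC) and propose the SH-RR algorithm. Their main result is that its failure probability decays exponentially in the budget. The rate charges an arm its mean consumption $d$ when consumption is deterministic, and a larger *effective consumption* $f(d)$ when it is random. What does one need to know about $f$, and about SH-RR, to prove this?

Our answer has three parts. Firstly, we give a short proof, contained in Appendices A and B.1–B.3. All it needs about $f$ is that a consumption $D\in[0,1]$ with mean $d$ satisfies $\mathbb E e^{D/f(d)}\le 5/4$. This two-line fact replaces the original's estimate of a Kullback–Leibler divergence and its division of the budget among arms. The rewards are controlled by one event per arm, which does not refer to the phases and serves both settings.

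Secondly, we determine when the published statements hold. The original proof gives all surviving arms equally many pulls, treats a phase's whole ration as spendable, and treats a difference of two 1-sub-Gaussian rewards as 1-sub-Gaussian. In the stochastic case it reaches the constant $1/12$, while $1/8$ is stated. We avoid these simplifications and obtain the stated $1/8$. Both published upper bounds need an extra hypothesis, as we show by counterexample.

Thirdly, we prove each of the two lower bounds in a paragraph. These proofs are independent of the main argument.

**Literature Review.** Sequential Halving is due to Karnin et al. (2013), and the complexity term $H_2$ to Audibert et al. (2010). Jamieson and Talwalkar (2016) analyze halving along a fixed sample path, by asking how many pulls each arm needs before it is ranked correctly against the best arm. Our Lemma 7 adopts their viewpoint. The split of the failure event into misleading rewards and short phases is that of Li and Cheung (2024).

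Two later works revisit SH-RR. Li and Cheung (2026) unify the two settings through a variance-dependent effective consumption, keeping the phase-by-phase analysis with a common sample count. Appendix B.3 explains how our proof covers that measure. Nouli et al. (2026) replace the union bound over arms by a concentration inequality for the total consumption of a phase, and we also work with this total. They analyze a variant of SH-RR that discards the samples of earlier phases, which lets them remove the factor $K$ from the bound. We keep the original algorithm and that factor.

Lastly, the probabilistic tools are known. Lemma 6 applies Doob's inequalities one index at a time, a device of Cairoli (1970). Manole and Ramdas (2023) use such reverse-martingale bounds in two-sample problems. The lower bound instances are Li and Cheung's, built on those of Carpentier and Locatelli (2016). We analyze them with the Bretagnolle–Huber inequality, as Kaufmann et al. (2016) do for fixed budgets.

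**Notation.** We write $[K]=\{1,\dots,K\}$ and $m=\lceil\log_2K\rceil$, where $K\ge2$.

## 2 Model

There are $K$ arms and $L$ resources, and $C_\ell>0$ units of resource $\ell$ are available. Each pull of arm $k$ returns an independent copy of the outcome $(R_k;D_{1,k},\dots,D_{L,k})$, whose coordinates may depend on one another in any way. The consumption $D_{\ell,k}$ lies in $[0,1]$ and has mean $d_{\ell,k}>0$. The reward has mean $r_k$ and is 1-sub-Gaussian: $\mathbb Ee^{\lambda(R_k-r_k)}\le e^{\lambda^2/2}$ for all real $\lambda$. As in Li and Cheung (2024), the gaps $\Delta_k=r_1-r_k$ satisfy $0<\Delta_2\le\dots\le\Delta_K\le1$.

**Dynamics.** A strategy pulls arms adaptively, stops, and outputs an arm $\psi$. For the analysis we draw in advance an i.i.d. sequence of outcomes for each arm, independently across arms. The $n$-th pull of an arm reveals the $n$-th term of its sequence. Given the history up to a stopping time, the unrevealed terms remain independent with their original laws. Let $\hat r_{k,n}$ be the average of the first $n$ rewards of arm $k$.

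**Objective.** The goal is to make $\Pr(\psi\ne1)$ small while never using more than $C_\ell$ units of any resource $\ell$. The general model is the **stochastic consumption setting**. The case $D_{\ell,k}\equiv d_{\ell,k}$ is the **deterministic consumption setting**.

## 3 The SH-RR Algorithm

SH-RR starts from the surviving set $S_0=[K]$ and runs phases $q=0,\dots,m-1$ as follows.

1. The ration of resource $\ell$ is $C_\ell/m$ plus whatever the previous phase left unspent.
2. The arms of $S_q$ are pulled in cyclic order for as long as at least one unit of every ration remains.
3. The $\lceil|S_q|/2\rceil$ arms of $S_q$ with the highest empirical means form $S_{q+1}$. The means use the samples of all phases so far, an unpulled arm has empirical mean $0$, and ties are broken arbitrarily.

We have $|S_q|=\lceil K/2^q\rceil$, and the output is the single arm of $S_m$. Set
$$b_\ell=C_\ell/m-1 .$$
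The following claim, proved in Appendix B.1, is all that we use about the rationing.

**Claim 1.** *SH-RR respects every budget. No phase stops while it has consumed at most $b_\ell$ units of each resource $\ell$.*

## 4 Performance Guarantees of SH-RR

Given positive weights $w=(w_{\ell,k})$, let $W_{\ell,k}$ be the sum of the $k$ largest of $w_{\ell,1},\dots,w_{\ell,K}$. Define
$$H_\ell=\max_{2\le k\le K}\frac{W_{\ell,k}}{\Delta_k^2},\qquad \gamma=\min_{\ell\in[L]}\frac{C_\ell}{H_\ell},\qquad \Gamma=\min_{\ell\in[L]}\frac{b_\ell}{H_\ell}.$$
Here $\gamma$ is Li and Cheung's complexity term. The term $\Gamma$ is $\gamma/m$ corrected for the unit that a phase may leave unspent.

In the **deterministic consumption setting** we take $w_{\ell,k}=d_{\ell,k}$ and write $\gamma^{\rm det},\Gamma^{\rm det}$.

**Theorem 2.** *Suppose that consumption is deterministic.*

*(a) For all budgets, SH-RR satisfies*
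$$\Pr(\psi\ne1)\le3.5(K-1)\exp(-\Gamma^{\rm det}/8).$$

*(b) If the rewards lie in $[0,1]$ and $C_\ell\ge4m$ for all $\ell$, then*
$$\Pr(\psi\ne1)\le mK\exp\Big(-\frac{\gamma^{\rm det}}{4m}\Big).\tag{1}$$

In the **stochastic consumption setting** we take $w_{\ell,k}=f(d_{\ell,k})$ and write $\gamma^{\rm sto},\Gamma^{\rm sto}$, where
$$f(d)=\begin{cases}e^2d,& e^{-2}\le d\le1,\\ 2/\log(1/d),&0<d<e^{-2}.\end{cases}$$

**Theorem 3.** *Consider any instance in the stochastic consumption setting.*

*(a) For all budgets, SH-RR satisfies*
$$\Pr(\psi\ne1)\le\big(3.5(K-1)+Lm\big)\exp(-\Gamma^{\rm sto}/3).$$

*(b) If $C_\ell\ge(1+10^{-9})m$ for all $\ell$, then*
$$\Pr(\psi\ne1)\le7LK(\log_2K)\exp\Big(-\frac{\gamma^{\rm sto}}{8m}\Big).\tag{2}$$

The two parts (a) are proved in Appendices B.2 and B.3. If every $C_\ell\ge8m/5$, then $b_\ell/3\ge C_\ell/(8m)$, so Theorem 3(a) already implies (2). Its prefactor is smaller, and for large budgets its exponent is larger by a factor approaching $8/3$. Appendix B.4 supplies the remaining arithmetic for the two parts (b).

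The bounds (1) and (2) are Theorems 2 and 3 of Li and Cheung (2024), who state them without the hypotheses in (b). **In that generality they are false.** Appendix B.7 shows that both can fail when $C_\ell<(1+10^{-64})m$. It also shows that (1) fails for Gaussian rewards at arbitrarily large budgets, so the constant $1/8$ in Theorem 2(a) cannot be raised to $1/4$. The original argument also gives $1/8$ once a difference of two rewards is assigned its correct variance.

## 5 Lower Bounds on the Failure Probability

Fix $1/2=r_1>r_2\ge\dots\ge r_K\ge1/4$ and mean consumptions with $d_{\ell,2}\ge d_{\ell,1}\ge d_{\ell,3}\ge\dots\ge d_{\ell,K}$. The instance $Q^{(i)}$ is obtained by changing $r_i$ to $1-r_i$, which makes arm $i$ the best. Write $\Pr_i$ for probability under $Q^{(i)}$.

Gaps and complexity terms below are those of $Q^{(1)}$. The gaps of $Q^{(i)}$ are $(r_1-r_i)+(r_1-r_j)$ for $j\ne i$, and after sorting they dominate those of $Q^{(1)}$. Hence $Q^{(1)}$ has the smallest $\gamma$, and both bounds remain true with the $\gamma$ of any $Q^{(i)}$.

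**Theorem 4.** *Suppose that rewards are Bernoulli and consumption is deterministic. For all budgets, every strategy satisfies*
$$\max_{i\in[K]}\Pr\nolimits_i(\psi\ne i)\ge\tfrac14\exp(-18\gamma^{\rm det}).$$

**Theorem 5.** *Suppose that rewards are Gaussian with variance 1, consumptions are Bernoulli with means $d_{\ell,k}=c\,d^0_{\ell,k}$, and all coordinates of an outcome are independent. Let $g$ be positive and increasing on $(0,\infty)$, with $g(d)\log(1/d)\to0$ as $d\to0$. Let $\gamma^g$ be the term $\gamma$ for the weights $g(d_{\ell,k})$. For all small enough $c$, all budgets $C_\ell\ge1$ and all $i\ge2$, every strategy satisfies*
$$\max_{j\in\{1,i\}}\Pr\nolimits_j(\psi\ne j)\ge\exp(-2\gamma^g).$$

The proofs are in Appendices B.5 and B.6. The original versions require sufficiently large budgets, and the first has the constants $1/6$ and $122$.

## A Auxiliary Results

We use two textbook facts (Durrett, 2019, Sections 4.4 and 4.7). Averages of integrable i.i.d. variables form a martingale in reversed time. A nonnegative submartingale in reversed time, $(Z_n)_{n\ge N}$, satisfies Doob's inequalities
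$$\Pr\Big(\sup_nZ_n\ge x\Big)\le\frac{\mathbb EZ_N}{x},\qquad\mathbb E\sup_nZ_n^p\le\Big(\frac p{p-1}\Big)^p\,\mathbb EZ_N^p\qquad(x>0,\ p>1).$$

**Lemma 6.** *For $k\ge2$ and every integer $N\ge1$,*
$$\Pr\big(\hat r_{k,n}\ge\hat r_{1,n'}\text{ for some }n,n'\ge N\big)\le e^{1-N\Delta_k^2/4}.$$

*Proof.* Let $\lambda=N\Delta_k/2$ and $V=\sup_{n\ge N}e^{-\lambda\hat r_{1,n}}$. The second inequality, applied to $Z_n=e^{-\lambda\hat r_{1,n}/p}$ with $p\to\infty$, gives $\mathbb EV\le e\,\mathbb Ee^{-\lambda\hat r_{1,N}}$. The event in question implies $\sup_{n\ge N}e^{\lambda\hat r_{k,n}}\ge1/V$. Since $V$ is independent of arm $k$, the first inequality bounds its probability by
$$\mathbb EV\cdot\mathbb Ee^{\lambda\hat r_{k,N}}\le e\cdot e^{-\lambda\Delta_k+\lambda^2/N}=e^{1-N\Delta_k^2/4}.\qquad\square$$

For a parameter $A\ge1$, put
$$N_k=\lfloor A/\Delta_k^2\rfloor\ge1,\qquad k_q=\lceil|S_q|/2\rceil+1\le|S_q|\quad(q<m).$$
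At the start of phase $q$, take the next $N_{k_q}$ unrevealed outcomes of each arm in $S_q$. Let $X_{q,\ell}$ be their total consumption of resource $\ell$, whether or not SH-RR goes on to reveal them.

**Lemma 7.** *SH-RR satisfies*
$$\Pr(\psi\ne1)\le3.5(K-1)e^{-A/4}+\sum_{q=0}^{m-1}\sum_{\ell=1}^L\Pr(X_{q,\ell}>b_\ell).$$

*Proof.* We have $N_k\Delta_k^2\ge A-1$ and $e^{5/4}<3.5$. So by Lemma 6, except with probability $3.5(K-1)e^{-A/4}$,
$$\hat r_{1,n'}>\hat r_{k,n}\quad\text{for all }k\ge2\text{ and all }n,n'\ge N_k.$$
Suppose that this holds, that every $X_{q,\ell}\le b_\ell$, and that $1\in S_q$. By Claim 1, phase $q$ pulls each arm of $S_q$ at least $N_{k_q}$ times. Since $N_k$ is nonincreasing in $k$, arm 1 strictly beats every surviving arm $k\ge k_q$. It therefore ranks among the top $k_q-1=\lceil|S_q|/2\rceil$ arms, and $1\in S_{q+1}$. By induction, $\psi=1$. $\square$

## B Proofs

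### B.1 Proof of Claim 1

A pull is made only when a full unit of each ration remains, and it consumes at most one unit. Hence no ration is overspent. It follows that the budgets are respected and that every ration of resource $\ell$ is at least $C_\ell/m=b_\ell+1$. $\square$

### B.2 Proof of Theorem 2(a)

Here and in the next two subsections, fix $q,\ell$ and abbreviate $X=X_{q,\ell}$, $N=N_{k_q}$, $\Delta=\Delta_{k_q}$ and $W=W_{\ell,k_q}$. For any weights with $\Gamma\ge0$, the definitions give
$$\sum_{j\in S_q}w_{\ell,j}\le\frac{|S_q|}{k_q}W\le2W,\qquad b_\ell\ge\frac{\Gamma W}{\Delta^2}.\tag{3}$$

Take $A=\Gamma^{\rm det}/2$. If $A<1$, the claimed bound exceeds 1. Otherwise (3) gives $X\le2NW\le\Gamma^{\rm det}W/\Delta^2\le b_\ell$, so the sum in Lemma 7 vanishes. $\square$

### B.3 Proof of Theorem 3(a)

If $D\in[0,1]$ has mean $d$, then by convexity
$$\mathbb Ee^{D/f(d)}\le1+d\big(e^{1/f(d)}-1\big)\le\tfrac54\le e^{1/4}.\tag{4}$$
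Indeed, for $d<e^{-2}$ the term $d(e^{1/f(d)}-1)$ equals $\sqrt d-d\le1/4$. For $d\ge e^{-2}$ we have $f(d)\ge1$, so the term is at most $d(e-1)/f(d)=(e-1)/e^2<1/4$.

Every weight $w_{\ell,j}=f(d_{\ell,j})$ is at most $W$. Jensen's inequality for the concave map $x\mapsto x^{w_{\ell,j}/W}$ thus turns (4) into $\mathbb Ee^{D_{\ell,j}/W}\le e^{w_{\ell,j}/(4W)}$. Given the history before phase $q$, the terms of $X$ are independent, so (3) yields $\mathbb Ee^{X/W}\le e^{N/2}$. By Markov's inequality,
$$\Pr(X>b_\ell)\le\exp\Big(\frac N2-\frac{b_\ell}W\Big).\tag{5}$$

Take $A=4\Gamma^{\rm sto}/3$. As before, we may assume $A\ge1$. By (3), the exponent in (5) is at most $(A/2-\Gamma^{\rm sto})/\Delta^2\le-\Gamma^{\rm sto}/3$. Lemma 7 completes the proof. $\square$

**Remark.** For any weights with $\mathbb Ee^{D_{\ell,k}/w_{\ell,k}}\le e^\kappa$, the same proof with $A=4\Gamma/(1+8\kappa)$ gives the exponent $\Gamma/(1+8\kappa)$.

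Li and Cheung (2026) assume $|D-d|\le\beta$ and $\operatorname{Var}D\le\sigma^2$. Their weight is $w=d+u$, where $u=4\beta/\log(1+z)$ and $z=4\beta^2/\sigma^2$. The bound $\log\mathbb Ee^{\theta(D-d)}\le(\sigma^2/\beta^2)(e^{\theta\beta}-1-\theta\beta)$ for $\theta\ge0$ (Bennett, 1962) gives
$$\log\mathbb Ee^{(D-d)/u}\le\tfrac4z\big((1+z)^{1/4}-1\big)\le1.$$
Jensen's inequality then gives $\kappa=1$, hence the exponent $\Gamma/9$. They state the exponent $\gamma/(4m)$, which is ruled out by the case $\sigma=0$ treated in Appendix B.7.

### B.4 Proofs of Theorems 2(b) and 3(b)

**Theorem 2(b).** Let $y=\gamma^{\rm det}/(4m)$. We may assume $e^y>mK$, since otherwise (1) is trivial. Rewards in $[0,1]$ satisfy $\mathbb Ee^{\lambda(R_k-r_k)}\le e^{\lambda^2/8}$ by Hoeffding's lemma. With $\lambda=2N\Delta_k$, the bound of Lemma 6 becomes $e^{1-N\Delta_k^2}$, and the first term of Lemma 7 becomes $(K-1)e^{2-A}$.

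Take $A=(3/2+3/K)y\ge1$. Since $\Gamma^{\rm det}\ge3y$ and $k_q/|S_q|\ge1/2+1/K$, the inequalities (3) again give $X\le b_\ell$. Hence
$$\Pr(\psi\ne1)\le e^2(K-1)(mK)^{-1/2-3/K}e^{-y}\le mKe^{-y}.$$
The last step uses $(mK)^{3/2+3/K}\ge8(K-1)$. This is checked directly for $K=2,3,4$, and follows from $(3K)^{3/2}\ge11K$ for $K\ge5$. $\square$

**Theorem 3(b).** Let $y=\gamma^{\rm sto}/(8m)$. We may assume $y>\log14$, since otherwise (2) is trivial. Take $A=4y$ and write $B=C_\ell/m$, so that $N\le B/(2W)$ and $y\le B/(8W)$.

If $B\ge8/5$, then $b_\ell\ge3B/8$, and (5) gives $\Pr(X>b_\ell)\le e^{-B/(8W)}\le e^{-y}$.

If $B<8/5$, then $v=1/W$ satisfies $v>5y>13$ and $N\le v$. Also $f(d_{\ell,j})\le W<1$ forces $d_{\ell,j}\le e^{-2v}$ for every $j$. Therefore
$$\Pr(X>b_\ell)\le\mathbb EX/b_\ell\le10^9Kve^{-2v}\le Ke^{-v/5}\le Ke^{-y},$$
where we used $ve^{-9v/5}\le13e^{-23.4}<10^{-9}$.

Lemma 7 now gives $\Pr(\psi\ne1)\le(3.5+Lm)Ke^{-y}$, which implies (2) because $m\le2\log_2K$. $\square$

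### B.5 Proof of Theorem 4

Consider a possibly randomized strategy that makes a bounded number of pulls. Let $t_i$ be its expected number of pulls of arm $i$ under $Q^{(1)}$. Let $\mathrm{KL}_i$ be the Kullback–Leibler divergence between the laws of arm $i$ under $Q^{(1)}$ and $Q^{(i)}$. The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give, for $i\ge2$,
$$\max_{j\in\{1,i\}}\Pr\nolimits_j(\psi\ne j)\ge\tfrac14\exp(-t_i\,\mathrm{KL}_i).\tag{6}$$

Deterministic consumption bounds the number of pulls. Choose $\ell,k$ with $\gamma^{\rm det}=C_\ell\Delta_k^2/W_{\ell,k}$. The budget gives $\sum_{i=2}^kt_id_{\ell,i}\le C_\ell$, and the ordering of the consumptions gives $\sum_{i=2}^kd_{\ell,i}\ge W_{\ell,k}/2$. So some $i\in\{2,\dots,k\}$ has $t_i\le2C_\ell/W_{\ell,k}$, and thus $t_i\Delta_i^2\le2\gamma^{\rm det}$. Since $x\mapsto\log\frac{1+2x}{1-2x}$ is convex on $[0,1/4]$,
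$$\mathrm{KL}_i=2\Delta_i\log\frac{1+2\Delta_i}{1-2\Delta_i}\le(8\log3)\Delta_i^2\le9\Delta_i^2.$$
Now apply (6). $\square$

### B.6 Proof of Theorem 5

Fix $\ell$, and let $n=\lfloor C_\ell\rfloor$ and $\delta=\min_kd_{\ell,k}$. If the $t$-th pull is of arm $k$, generate its consumption of resource $\ell$ as $\mathbf 1\{U_t\le d_{\ell,k}\}$, where the $U_t$ are uniform on $[0,1]$ and independent of each other and of everything else.

The event $\{U_1,\dots,U_{n+1}\le\delta\}$ has probability $\delta^{n+1}$, and on it a feasible strategy makes at most $n$ pulls. Conditioning on it leaves the reward laws unchanged. Apply (6) conditionally, with $t_i\le n$ and $\mathrm{KL}_i=2\Delta_i^2\le1/8$. As $C_\ell\ge1$,
$$\max_{j\in\{1,i\}}\Pr\nolimits_j(\psi\ne j)\ge\tfrac14\delta^{n+1}e^{-n/8}\ge\exp\big(-2C_\ell\log(e/\delta)\big).$$
For the weights $g(d_{\ell,k})$ we have $H_\ell\le Kg(c\,d^0_{\ell,2})/\Delta_2^2$, so $H_\ell\log(e/\delta)\to0$ as $c\to0$. For small $c$, the right side is therefore at least $\exp(-2C_\ell/H_\ell)$ for every $\ell$. $\square$

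### B.7 The Unrestricted Bounds are Unachievable

Both examples have $L=1$, deterministic consumption, and Gaussian rewards of variance 1.

**Small budgets.** Let $K=2$, with mean rewards $1$ and $0$, and let both arms consume $d$ per pull. The bounds (1) and (2) equal $2e^{-C_1/(8d)}$ and $14d^{C_1/32}$.

If $C_1<1$, then SH-RR pulls nothing. For one of the two placements of the best arm it fails with probability at least $1/2$, whereas both bounds tend to 0 with $d$.

If $1\le C_1<1+d$, then SH-RR makes exactly one pull. It fails if it pulls the better arm and sees a negative reward, or pulls the worse arm and sees a positive one. In either case the failure probability exceeds $0.15$. For $d=10^{-64}$, both bounds are at most $0.14$.

**The constant $1/4$.** Let $K=4$, let every pull consume one unit, and take $r_1=1$, $\Delta_k=\sqrt k/2$ and $C_1=8n$. Then $m=2$ and $H_1=4$, so the bound (1) equals $8e^{-n/4}$.

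Phase 0 pulls each arm $n$ times, and it eliminates arm 1 if $\hat r_{1,n}<1/2<\min(\hat r_{2,n},\hat r_{3,n})$. By independence and the Gaussian tail estimate, this event has probability $e^{-(\rho+o(1))n}$, where
$$\rho=\frac{1+(\sqrt2-1)^2+(\sqrt3-1)^2}{8}<0.214.$$
Hence (1) fails for all large $n$.
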